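# Computing All Algebraic Invariants of Nondeterministic Programs with One Dimensionless Power Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template methods find the algebraic invariants of a polynomial program up to a given degree. Kojima, Kinoshita and Suenaga showed that dimension types make the templates smaller. The user must still choose a degree and a dimension, and cannot tell whether invariants have been missed.

We show that dimension types also identify programs for which *all* algebraic invariants can be computed. We consider dimensionally consistent polynomial programs whose branching is nondeterministic, apart from dimensionless disequality tests. Their *index* is the number of independent dimensionless power products with nonnegative exponents. For index at most one, we prove that the ideal of all invariants is computable. Loops may be nested, updates may be singular, and the dimensionless product may be updated by arbitrary polynomials. This extends the theorem of Hrushovski, Ouaknine, Pouly and Worrell on affine programs. For index two the problem is at least as hard as the Skolem problem, and for index three it is unsolvable.

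The proof shows that, for index at most one, finitely many accelerations of single loops produce the Zariski closure of the reachable states, and that each acceleration is effective.

## 1 Introduction

We study the *strongest invariant problem*: given a program and a location, compute generators of the ideal of polynomials that vanish whenever the execution reaches that location. These generators imply every algebraic invariant at the location.

The template-based method [5, 23] looks for invariants of a prescribed shape. Kojima, Kinoshita and Suenaga [14] observed that, for a program that is well typed in Kennedy's dimension type system [13], one may restrict attention to *generalized homogeneous (GH)* polynomials. These are the polynomials whose monomials all have the same dimension.

```
1: (x, v, m) := (x0, v0, 0);
2: while * do
3:    (x, v, m) := (x + v·dt,  v − g·dt − ρ·v·dt,  m + g·dt);
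4:    while * do
5:       if * then dt := 2·dt else dt := dt − ρ·dt²
```

**Fig. 1.** A falling mass with friction and a variable step size. The symbol `*` is a nondeterministic choice.

**Example 1.** Figure 1 is a variant of the running example of [14] in which the step size changes. Give $x,x_0$ the dimension $L$ and $v,v_0,m$ the dimension $LT^{-1}$. Give $g,dt,\rho$ the dimensions $LT^{-2},T,T^{-1}$. The invariant $v-v_0+m+\rho(x-x_0)=0$ at Line 2 is an instance of the GH template of degree 2 and dimension $LT^{-1}$.

A template does not tell us whether other degrees or dimensions contain further invariants, and [14] leaves the choice of dimension to a heuristic. The strongest invariant is computable for affine programs with nondeterministic branching, but not for polynomial ones [11]. The program in Figure 1 is far from affine: repeating Line 5 produces polynomials of exponentially growing degree.

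Our starting point is that dimension types confine this nonlinearity. In Example 1, the only dimensionless power products are the powers of $u=\rho\,dt$. Every assignment must therefore replace $u$ by a polynomial in $u$. For the same reason, it transforms a finite list of other power products linearly, with coefficients that are polynomials in $u$.

We call the number of independent dimensionless power products the *index*. It resembles the number of dimensionless quantities in Buckingham's theorem [4], but it allows only nonnegative exponents and can be much smaller. Example 1 has six quantities in Buckingham's sense and index one.

Our results concern dimensionally consistent programs whose only tests are dimensionless disequalities.

| Index | Strongest invariant problem |
|---|---|
| at most 1 | computable (Theorem 1) |
| 2 | at least as hard as the Skolem problem (Theorem 4) |
| 3 | not computable (Theorem 4) |

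The first row is the main result. Its class contains all affine programs. It also contains linear recurrences whose coefficients are polynomials in a register, under arbitrary nondeterministic control flow. One program may increment, decrement, scale, square and reset that register. We give no complexity bound, and we do not decide computability at index two.

Section 2 collects the results we use, and Section 3 defines the language. Section 4 reduces programs to skew-linear systems. Section 5 proves that acceleration is complete for these systems, and Section 6 gives the algorithm. Section 7 treats higher index, Section 8 discusses related work, and Section 9 concludes. Two proofs are in the appendices.

## 2 Preliminaries

Throughout, $F\subseteq\mathbb C$ is an explicitly presented finitely generated field, such as $\mathbb Q$, and $k$ is its algebraic closure. *Transcendental* means not in $k$. Topological terms refer to the Zariski topology, and $\overline X$ is the closure of $X$. Elimination, radicals and irreducible decomposition are effective over $k$. We write $G^\circ$ for the identity component of an algebraic group $G$.

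We use the following known facts.

- **(F1)** Let $\deg X$ be the sum of the degrees of the components of a closed set $X$. Then $X$ is defined by polynomials of degree at most $\deg X$, and the closure of a linear image of $X$ has degree at most $\deg X$ [9].
- **(F2)** A subgroup of $\mathrm{GL}_n(F)$ whose elements all have finite order is finite. This is Schur's argument: only finitely many roots of unity have degree at most $n$ over $F$, and a complex linear group of bounded exponent is finite by Burnside's theorem.
- **(F3)** There is a height $h:F\to\mathbb R$ with finite sublevel sets such that $h\circ\varphi-(\deg\varphi)h$ is bounded for each nonconstant $\varphi\in F[u]$ [16]. Hence, if $\deg\varphi\ge2$, only finitely many elements of $F$ have a $\varphi$-orbit that is finite or meets a given finite set.
- **(F4)** One can compute the lattice of multiplicative relations among given elements of $F^\times$, and the closure of the powers of a matrix over $F$ [6]. For a singular matrix, first split off the nilpotent part.
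- **(F5)** Given a polynomial map, a point and a degree bound, one can compute the polynomials within that bound that vanish on the orbit of the point [17].
- **(F6)** Every algebraic group $G\subseteq\mathrm{GL}_r(k)$ is contained in an algebraic group $H$, defined by polynomials of degree at most $(4r)^{3r^2}$, such that $G^\circ$ contains the common kernel of the characters of $H^\circ$ [10], [2, Corollary 4.1].

## 3 Language

Programs are given by

$$c::=\mathbf{skip}\mid \vec x:=\vec p\mid \mathbf{assume}\ p\ne0\mid c_1;c_2\mid \mathbf{if}\ *\ \mathbf{then}\ c_1\ \mathbf{else}\ c_2\mid \mathbf{while}\ *\ \mathbf{do}\ c,$$

where the polynomials have coefficients in $F$. A state assigns a complex number to each variable. An **assume** statement discards the executions that violate its condition.

A *precondition* is a closed set of initial states defined over $F$. The *strongest invariant* at a location is the ideal of polynomials over $F$ that vanish on all states reaching that location from the precondition.

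Following [14], a *g-degree assignment* $\Gamma$ maps the variables to a free abelian group, written multiplicatively. It extends to power products. A polynomial is *GH of g-degree $\tau$* if all its monomials have g-degree $\tau$, and it is *dimensionless* if it is GH of g-degree $1$.

**Definition 1.** We write $\Gamma\vdash c$ if every polynomial assigned to a variable $x$ is GH of g-degree $\Gamma(x)$, and every polynomial in an **assume** statement is dimensionless. The *index* of $\Gamma$ is the dimension of the $\mathbb Q$-span of
$$\{\,d\in\mathbb N^n : x_1^{d_1}\cdots x_n^{d_n}\text{ is dimensionless}\,\}.$$

**Theorem 1.** *There is an algorithm that, given $F$, a precondition, a program $c$ and an assignment $\Gamma$ of index at most one with $\Gamma\vdash c$, computes generators of the strongest invariant at every location of $c$.*

An affine program has index zero once its constant terms are multiplied by a new variable that the precondition sets to $1$.

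**Remark 1.** Suppose that the initial state is arbitrary. Then $p$ is an invariant exactly when $p\circ\pi$ is the zero polynomial for every executable path $\pi$ to the location. This has three consequences.

1. For real coefficients, real and complex states give the same invariants.
2. The GH components of an invariant are invariants, as in [14]. Theorem 1 therefore computes a finite list of degrees and g-degrees whose GH templates contain generators of all invariants.
3. Variables that are never assigned may be moved into $F$ as indeterminates before typing the program. The original ideal is the intersection of the resulting ideal with the original polynomial ring.

For example, the running example of [14], with its loop guard replaced by $*$, has index one over $\mathbb Q(\rho,dt,t_0)$.

## 4 Skew-linear systems

**Definition 2.** A *skew-linear system* is a finite set $E$ of maps, called *letters*, of the form
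$$e(u,x)=(\varphi_e(u),\,A_e(u)x),\qquad \varphi_e\in F[u],\quad A_e\in F[u]^{n\times n},$$
on the set $\mathbb C\times\mathbb C^n$ of states. A letter is a *reset* if $\varphi_e$ is constant.

A word $w$ acts by composition, rightmost letter first, and has the same form with data $(\varphi_w,A_w)$. We write $M$ for the set of words and $u(\omega)$ for the first coordinate of a state $\omega$. A set $X$ is *invariant* if $MX\subseteq X$. An irreducible closed set is *vertical* if $u$ is constant on it, and *horizontal* otherwise.

**Lemma 1.** *Theorem 1 reduces to computing $\overline{MX}$ for a skew-linear system and a closed set $X$ defined over $F$.*

*Proof.* If the index is one, the exponent vectors of the dimensionless power products lie on a ray. They are closed under nonnegative differences, so they are the multiples of the smallest nonzero one. Let $u$ be the corresponding power product. If the index is zero, put $u=0$.

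Let $B_\tau$ be the set of power products of g-degree $\tau$ that are not divisible by $u$. No element of $B_\tau$ divides another, since the quotient would be dimensionless. Thus $B_\tau$ is finite by Dickson's lemma, and it is computable by integer programming. Every GH polynomial of g-degree $\tau$ is an $F[u]$-linear combination of $B_\tau$.

Let the vector $y$ list the sets $B_{\Gamma(x_i)}$. Each program variable is $u$ or an entry of $y$. An assignment preserves g-degrees, so it acts by $(u,y)\mapsto(\varphi(u),A(u)y)$. Each guard is a polynomial $p(u)$.

Take one block $(s_l,y_l)$ for each location $l$, where $s_l$ is a scalar flag. The letter for an edge from $l$ to $l'$ moves block $l$ to block $l'$ and clears the other blocks. It applies the assignment on the edge, or multiplies the flag by the guard on the edge. Initially the entry block is $(1,y)$ and the others are zero. Let $X$ be the closure of these initial states.

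A word is an executable path to $l$ exactly when it produces $s_l\ne0$. The closure of the program states at $l$ is therefore the closure of a projection of $\overline{MX}\cap\{s_l\ne0\}$. ∎

**Example 2.** In Figure 1, $B_L=\{x,\ x_0,\ v\,dt,\ v_0\,dt,\ m\,dt,\ g\,dt^2\}$. Line 3 sends $v\,dt$ to $(1-u)\,v\,dt-g\,dt^2$. The two branches of Line 5 send $u$ to $2u$ and to $u-u^2$.

## 5 Completeness of acceleration

A *bounded set* is a set of words of the form $w_1^*\cdots w_m^*$, where $w^*=\{w^j:j\ge0\}$. Finite sets, and finite unions and products of bounded sets, are contained in bounded sets. A set $X$ of states is *flat* if $\overline{LX}=\overline{MX}$ for some bounded set $L$.

**Theorem 2 (Completeness).** *In a skew-linear system, every closed set of states is flat.*

We first treat states with transcendental $u$ in systems without resets. We then treat all states, and finally allow resets.

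### 5.1 Transcendental initial values

Fix a transcendental $t$ and put $K=F(t)$. Let $\mathcal S_n$ be the monoid of pairs $(\varphi,A)$, with $\varphi\in F[t]$ nonconstant and $A\in K^{n\times n}$, under
$$(\psi,B)(\varphi,A)=(\psi(\varphi),\,B(\varphi)A).$$
It inherits a Noetherian topology from $\mathbb C^{1+n^2}$. The *rank* of a pair is the rank of its matrix.

Left multiplication by a fixed element is a rational map defined on all of $\mathcal S_n$. Right multiplication by $(\varphi,A)$ applies the field embedding $\sigma:t\mapsto\varphi$ to all coordinates and then applies a linear map. Applying $\sigma$ is a homeomorphism onto the image, as one sees by expanding the coefficients of a polynomial in a basis of $K$ over $\sigma K$.

Multiplication is thus continuous in each factor. It follows that $\overline X\,\overline Y\subseteq\overline{XY}$, and that $XY$ is irreducible if $X$ and $Y$ are.

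**Lemma 2.** *If $w\in\mathcal S_n$ has an invertible matrix, then $1\in\overline{\{w^j:j\ge1\}}$.*

*Proof.* The closures of the tails of $(w^j)_j$ stabilize, so $w^i\in\overline{\{w^jw^i:j\ge1\}}$ for some $i$. Right multiplication by $w^i$ is a homeomorphism onto its image. ∎

Let $\Sigma\subseteq\mathcal S_n$ be a submonoid and let $E\subseteq\Sigma$ be any subset. A subset of $\Sigma$ is *$E$-tame* if it lies in the closure of a finite product whose factors are $E\cup\{1\}$ or sets $w^*$ with $w\in\Sigma$. This property is preserved by finite unions, products and closure in $\Sigma$. We write *tame* for $\emptyset$-tame.

**Lemma 3.** *If all matrices in $\Sigma$ are invertible, then $\Sigma$ is tame.*

*Proof.* Among the irreducible tame subsets that are closed in $\Sigma$ and contain $1$, choose $N$ so that its closure in $\mathbb C^{1+n^2}$ has maximal dimension. If $X$ is irreducible and tame and $1\in\overline X$, then $\overline{NX}$ is another such set and contains $N$ and $X$. Hence $X\subseteq N$. In particular, $NN\subseteq N$.

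Let $w\in\Sigma$. By Lemma 2, left multiplication by $w$ maps $\overline{w^*}$ onto a dense subset of itself, so it permutes the components. Some power $w^m$, $m\ge1$, therefore preserves a component containing $1$. This gives $w^m\in N$.

The irreducible tame set $Nw^{m-1}Nw$ contains all positive powers of $w^m$. By Lemma 2 its closure contains $1$, so it lies in $N$. Hence $(wNw^{m-1})Nw\subseteq wN$. The closure of the factor in parentheses also contains $1$, and we obtain
$$NwN\subseteq\overline{wN}.\tag{1}$$

Let $Z_w$ be the closure of $wN$ in $\mathbb C\times\mathrm{GL}_n(\mathbb C)$, and put $Z=Z_1$. Each $w$ acts on this space by the rational map $(u,g)\mapsto(\varphi_w(u),A_w(u)g)$. This map has finite fibres and commutes with right translation of $g$. The sets $Z_w$ are therefore irreducible of one dimension $\delta$, and $Z_{vw}=\overline{vZ_w}$. They are defined over $K$.

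Let $z=(u,g)\in Z_w$ with $u$ transcendental. By (1), $Nz\subseteq Z_w$. The set $Nz$ arises from $N$ by a field automorphism over $F$ taking $t$ to $u$, followed by a right translation. Its closure thus has dimension $\delta$ and equals $Z_w$. Consequently, if $Z$ and $Z_w$ have points over the same transcendental $u$, then $Z_w=Z\gamma_w$ for some $\gamma_w\in\mathrm{GL}_n(\mathbb C)$.

Let $\Sigma'$ be the submonoid of those $w$ for which such a $\gamma_w$ exists, and let $G=\{\gamma:Z\gamma=Z\}$. Since $G$ also stabilizes $Z_w$, the element $\gamma_w$ normalizes $G$. The map $w\mapsto G\gamma_w$ is a homomorphism from $\Sigma'$ to the linear algebraic group $\mathrm{Norm}(G)/G$, which is defined over $K$. Its values are $K$-points, because $G\gamma_w=\{\gamma:Z\gamma=Z_w\}$. They have finite order, because $Z_{w^m}=Z$ when $w^m\in N$. By (F2), there are finitely many sets $Z_w$ with $w\in\Sigma'$.

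If $u$ is nonconstant on $Z$, it is nonconstant on every $Z_w$, and $\Sigma'=\Sigma$. Otherwise every $\varphi_w$ has finite order under composition, so the $\varphi_w$ form a finite group of affine maps by (F2). In that case $\Sigma'$ contains every $w$ with $\varphi_w=t$. Choose one representative $\rho$ for each $\varphi_w$, and an $m$ with $\rho^m\in N$. Then $\rho^{m-1}w\in\Sigma'$, and (1) gives $Z_w=\overline{\rho Z_{\rho^{m-1}w}}$.

In both cases there are finitely many sets $Z_w$. Hence finitely many tame sets $\overline{wN}$ cover $\Sigma$. ∎

**Lemma 4.** *Let $c\in\Sigma$ have rank $r$, and put $\Sigma_c=\{1\}\cup\{yc:y\in\Sigma,\ \operatorname{rank}(cyc)=r\}$. Then $c\Sigma_c$ is tame, and $c\in\overline{\{cs^j:j\ge1\}}$ for every $s\in\Sigma_c$.*

*Proof.* Write $A_c=PR$ with $P\in K^{n\times r}$ and $R\in K^{r\times n}$. For $s=yc$ there is a unique matrix $g_s$ with $R(\varphi_s)A_s=g_sR$, namely $g_s=R(\varphi_s)A_y(\varphi_c)P$. It is invertible exactly when $cs$ has rank $r$. Put $g_1=I$.

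It follows that $\Sigma_c$ is a monoid and that $s\mapsto(\varphi_s,g_s)$ is a homomorphism into $\mathcal S_r$. Moreover,
$$cs=(\varphi_c(\varphi_s),\ P(\varphi_s)g_sR)\tag{2}$$
depends continuously on $(\varphi_s,g_s)$. Apply Lemmas 3 and 2 to the image of the homomorphism. ∎

**Proposition 1.** *A submonoid $\Sigma\subseteq\mathcal S_n$ generated by a possibly infinite set $E$ is $E$-tame.*

*Proof.* We show by downward induction on $r$ that the elements of rank $r$ form an $E$-tame set. Lemma 3 handles $r=n$. We will use a consequence of the Frobenius rank inequality:
$$\text{if }b,\ ab,\ bc\text{ have rank }r,\text{ then so does }abc.\tag{3}$$

Let $r<n$. Let $X$ be the set of elements $ev$ of rank $r$ with $e\in E$ and $\operatorname{rank}v>r$. It is $E$-tame by induction. Cut a word of rank $r$ whenever the rank of the current factor falls to $r$. This writes it as $vx_m\cdots x_1$ with $\operatorname{rank}v>r$ and all $x_j\in X$.

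Let $X_1,\dots,X_q$ be the components of $X$. Cutting at last occurrences of components splits $x_m\cdots x_1$ into at most $q$ factors. Each lies in $X$ or in one of the sets
$$Y_i=\{x'zx : x,x'\in X_i,\ z\in\Sigma,\ \operatorname{rank}(x'zx)=r\}.$$
It suffices to show that each nonempty $Y_i$ is $E$-tame.

Fix $x_0'z_0x_0\in Y_i$. A lower bound on the rank is an open condition on each factor, and $X_i$ is irreducible. So there is $a\in X_i$ such that both $x_0'z_0a$ and $az_0x_0$ have rank $r$. Put $c=z_0az_0$. By (3), the elements $c$, $cx_0$ and $x_0'c$ have rank $r$. Therefore
$$O=\{x\in X_i:\operatorname{rank}(cx)=\operatorname{rank}(xc)=r\}$$
is open and dense in $X_i$. Varying one factor at a time, we see that the elements $x'zx\in Y_i$ with $x,x'\in O$ are dense in $Y_i$.

For $x\in O$, the element $xcx$ has rank $r$, so Lemma 4 gives $x\in\overline{\{x(cx)^j:j\ge1\}}$. An element $x'zx\in Y_i$ with $x,x'\in O$ thus lies in the closure of the elements
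$$x'(cx')^{j'}\,z\,x(cx)^j\qquad(j,j'\ge1).$$
These have rank $r$ by (3), so they belong to $X\,c\Sigma_c\,X$. This set is $E$-tame by Lemma 4. ∎

**Corollary 1.** *For a system without resets there is a number $D$ with the following property. If $u(\omega)$ is transcendental, then $\omega$ is flat and $\overline{M\omega}$ is defined by polynomials of degree at most $D$.*

*Proof.* Since $E$ is finite, Proposition 1 gives a bounded set that is dense in the image of $M$ in $\mathcal S_n$. For $\omega=(u,x)$, the orbit $M\omega$ arises from that image by a field automorphism taking $t$ to $u$, followed by the linear map $(v,A)\mapsto(v,Ax)$. Apply (F1). ∎

### 5.2 Arbitrary initial values

From a special value of $u$, a run can meet zeros of minors that a run from a transcendental value never meets. The next three lemmas deal with this difficulty.

**Lemma 5.** *A closed set is flat if each of its points is flat.*

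*Proof.* We may assume that the set $X$ is irreducible. It is defined over a countable algebraically closed field $k'\supseteq k$, and it has a point $\xi$ that is generic over $k'$. Let $L$ witness the flatness of $\xi$. A polynomial over $k'$ that vanishes on $LX$ vanishes on $M\xi$, and hence on $MX$. Since $\overline{LX}$ is defined over $k'$, it contains $MX$. ∎

**Lemma 6.** *Let $B\subseteq F$ be finite, and let $\mathcal T$ be a set of pairs $(w,b)\in M\times B$ with $\varphi_w(b)\in B$. A $\mathcal T$-step applies such a word $w$ to a state with $u=b$. Suppose there is a bounded set $L'$ such that, for each $b$, the pairs with $w\in L'$ give a dense subset of $\{(\varphi_w(b),A_w(b)):(w,b)\in\mathcal T\}$. Then there is a bounded set $L$ such that, for every $\omega$, the states reached from $\omega$ by $\mathcal T$-steps lie in $\overline{L\omega}$.*

*Proof.* Encode a state $(b,x)$ by the vector that has $(1,x)$ in block $b$ and zero in all other blocks. Encode $(w,b)\in\mathcal T$ by the constant matrix that sends block $b$ to block $\varphi_w(b)$ through $\operatorname{diag}(1,A_w(b))$ and kills the other blocks. A product of these matrices sends the code of $\omega$ either to zero or to the code of the result of the corresponding steps.

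Apply Proposition 1 to the set $E'$ of these matrices, each paired with $\varphi=t$. In the resulting product, replace $E'$ by its dense subset coming from $L'$. The corresponding words lie in a bounded set $L$. The flags separate the blocks from each other and from zero, so the claim follows. ∎

**Lemma 7.** *Suppose there are no resets, $u(\omega)\in F$, and all components of $Z=\overline{M\omega}$ are horizontal. Let $W\subseteq Z$ be closed and invariant with $\omega\notin W$. Suppose that every state in $Z\setminus W$ with transcendental $u$ has a dense orbit in $Z$. Then there are words $\alpha,w$ such that the states $w^j\alpha\omega$, $j\ge0$, lie outside $W$ and have distinct values of $u$.*

The proof is in Appendix A.

**Proposition 2.** *In a system without resets, every state is flat.*

*Proof.* Otherwise choose a state $\omega$ that is not flat and for which $Z=\overline{M\omega}$ is minimal. By Corollary 1, $u(\omega)\in k$, and we may enlarge $F$ to contain it. Let $Z_h$ be the union of the horizontal components of $Z$. It is invariant, because there are no resets.

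Suppose first that $Z_h\ne Z$. Let $B\subseteq F$ be the finite set of values of $u$ on the vertical components. It contains $u(\omega)$. Let $X_0$ consist of the states reached from $\omega$ while $u$ stays in $B$. Lemma 6, applied to single letters, gives a bounded $L$ with $X_0\subseteq\overline{L\omega}$.

Let $X_1$ be the closure of the states in $EX_0$ with $u\notin B$. Then $X_1\subseteq Z_h$. By minimality of $Z$ and Lemma 5, $X_1$ is flat, with some witness $L_1$. Now
$$M\omega\subseteq X_0\cup MX_1\subseteq\overline{L_1(E\cup\{1\})L\omega},$$
so $\omega$ is flat, a contradiction.

Suppose next that $Z_h=Z$. With $D$ from Corollary 1, let $W$ consist of the states $\omega'\in Z$ such that some polynomial of degree at most $D$ vanishes on $M\omega'$ but not on $Z$. This set is invariant and does not contain $\omega$. It is also closed. Indeed, let $p_1,\dots,p_m$ be a basis of the functions on $Z$ of degree at most $D$. Then $W$ is defined by the condition that the matrix $(p_i(w\omega'))_{w,i}$ has rank less than $m$.

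By Corollary 1, the hypotheses of Lemma 7 hold. The closure of the resulting set $w^*\alpha\omega$ has a horizontal component, which is not contained in $W$. This component contains a state $\omega'\notin W$ with transcendental $u$. For a bounded set $L$ witnessing the flatness of $\omega'$, we get
$$Z=\overline{L\omega'}\subseteq\overline{Lw^*\alpha\omega}.$$
Again $\omega$ is flat, a contradiction. ∎

*Proof of Theorem 2.* By Lemma 5 it suffices to treat one state $\omega$. Let $M_0$ be the set of words without resets, and let $B$ be the set of constants assigned by resets.

Proposition 2 gives a bounded $L_0$ with $M_0\omega\subseteq\overline{L_0\omega}$. Apply it also to the action of $M_0$ on $\mathbb C\times\mathbb C^{n\times n}$, at the points $(b,I)$ with $b\in B$. This gives a bounded $L_1\subseteq M_0$ such that $L_1(b,I)$ is dense in $M_0(b,I)$ for each $b$. In particular, $M_0\omega'\subseteq\overline{L_1\omega'}$ whenever $u(\omega')\in B$.

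Lemma 6 now applies to the pairs $(ew,b)$ with $e$ a reset and $w\in M_0$, using any bounded $L'\supseteq EL_1$. Let $L_2$ be the resulting bounded set. Splitting a run after its first and last resets gives
$$M\omega\subseteq\overline{L_1L_2(E\cup\{1\})L_0\omega}.\qquad∎$$

## 6 Acceleration-based algorithm

To *accelerate* a word $w$ is to replace a closed set $X$ by $\overline{w^*X}$.

**Theorem 3.** *Given a word $w$ of a skew-linear system and a closed set $X$ defined over $k$, one can compute $\overline{w^*X}$.*

The proof is in Appendix B.

**Algorithm 1.** The input is a skew-linear system and a closed set $X_0$.

1. Fix a computable sequence $w_1,w_2,\dots$ in which every word occurs infinitely often. Put $X:=X_0$.
2. For $i=1,2,\dots$, return $X$ if $eX\subseteq X$ for all letters $e$. Otherwise put $X:=\overline{w_i^*X}$.

*Proof of Theorem 1.* Each step is effective by Theorem 3. We always have $X_0\subseteq X\subseteq\overline{MX_0}$, so a returned set equals $\overline{MX_0}$.

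By Theorem 2, $\overline{MX_0}=\overline{v_m^*\cdots v_1^*X_0}$ for some words $v_j$. These words occur in this order as a subsequence of $(w_i)$. Once they have been processed, $X=\overline{MX_0}$ and the algorithm stops. Lemma 1 completes the proof. ∎

## 7 Programs of higher index

The Skolem problem asks whether a sequence $s_j=b^{\mathsf T}A^ja$, with rational $A,a,b$, has a zero.

**Theorem 4.** *Let $F=\mathbb Q$ and let the initial state be arbitrary.*

1. *The Skolem problem reduces to the strongest invariant problem for index two.*
2. *The strongest invariant problem for index three is not computable.*

*Proof.* (1) Let $u,v$ be dimensionless, and let $z$ and the entries of $x$ have g-degree $L$. Consider this program.

```
u := 0;
while * do
   v := 0;  x := z·a;
   while * do (assume u ≠ 0;  (u, v, x) := (u − 1, v + 1, A·x));
   z := bᵀx;  u := v + 1
```

A round that starts with $u=i$ chooses some $j\le i$, multiplies $z$ by $s_j$, and sets $u=j+1$. If no $s_j$ vanishes, every pair $(u,z)\in\mathbb N\times\mathbb C$ occurs at the head of the outer loop.

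If $s_m=0$, the first round that makes $u$ exceed $m$ must choose $j=m$, and $z$ is zero from then on. In that case $z\prod_{i=0}^m(u-i)$ is an invariant. Thus the sequence has a zero exactly when there is a nonzero invariant in $\mathbb Q[u,z]$. Elimination decides this from the generators.

(2) We use the lossy simulation of [7, 15], with dimensionless variables $c_1,c_2,b$. Given a deterministic two-counter machine started at zero, translate its instructions as follows.

- An increment of $c_i$ assumes $b\ne0$ and moves one unit from $b$ to $c_i$.
- A decrement assumes $c_i\ne0$ and moves one unit from $c_i$ to $b$.
- The zero branch of a test executes $c_i:=0$.

By Kleene's theorem, the finite control paths of the machine are described by a program `sim`. Now consider:

```
(b, c1, c2) := (0, 0, 0);
while * do
   sim;  b := 0;
   while * do (assume c1 ≠ 0;  (c1, b) := (c1 − 1, b + 1));
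   while * do (assume c2 ≠ 0;  (c2, b) := (c2 − 1, b + 1));
   (b, c1, c2) := (b + 1, 0, 0)
```

Only the last statement can increase $b+c_1+c_2$. A round takes $b$ from $T$ to $T+1$ only if no unit is discarded. In that case the simulation is faithful and reaches $c_1+c_2=T$. Conversely, if the machine reaches the sum $T$, such a round exists.

Hence there is a nonzero invariant in $\mathbb Q[b]$ at the outer loop exactly when the counters of the machine are bounded. This is undecidable: an unbounded machine does not halt, and halting of a bounded machine can be decided by simulation. ∎

**Remark 2.** Completeness of acceleration already fails at index two. In the first program $u$ takes every value in $\mathbb N$. Iterating a fixed cycle from finitely many reachable pairs $(u,v)$ produces only finitely many pairs, because the cycle either decreases $u$ or resets $v$. So no bounded set of paths is dense.

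## 8 Related work

Kojima, Kinoshita and Suenaga [14] brought dimension types to invariant synthesis. They asked how to choose the g-degree of a template and what Buckingham's theorem implies in this setting. Those questions led to the index. The template methods [5, 23] and the algorithm of Müller-Olm and Seidl [17] apply to more programs than ours, but they require a degree bound.

All invariants can be computed for certain loops with solvable assignments [22], and for a class of multi-path loops with hypergeometric closed forms [12]. Solvable assignments are linearized by adding monomials in [19], and Lemma 1 is a graded version of that idea. Our method does not require closed forms.

The closest result is that of Hrushovski, Ouaknine, Pouly and Worrell [11], who compute the closure of a finitely generated semigroup of constant matrices. The rank induction in Proposition 1 follows their strategy. The combination of an identity component with Schur's theorem in Lemma 3 comes from Derksen, Jeandel and Koiran [6]. In our setting multiplication involves substitution, and the ranks along a run depend on the orbit of $u$. Section 5.2 and Appendix A address this dependence.

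Ait El Manssour, Naraghi, Shirmohammadi and Worrell [1] compute closures of one-counter languages of constant matrices. Their counter can be tested for zero, but it does not occur in the matrices. They find factors of stable rank through a linear dependence among Plücker vectors, and Appendix A adapts this argument. Such iteration lemmas go back to the theory of rational series [21]. The terms *flat* and *acceleration* come from model checking [3].

Feng [8] computes the algebraic relations of one invertible system with $\varphi(u)=u+1$, using Hrushovski's method for differential equations [10]. Appendix B follows their plan for an arbitrary polynomial $\varphi$.

Without a bound on the index, uncomputability is due to [11], and Skolem-hardness of single polynomial loops is due to [18]. Theorem 4 places these obstacles at small fixed indices. Its second part is a direct use of a known technique.

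## 9 Conclusion

For dimensionally consistent programs of index at most one, with nondeterministic branching and dimensionless disequality tests, all algebraic invariants can be computed by accelerating loops until a fixed point is reached. The criterion depends only on the dimension types, and it leaves the number of variables and the nesting of loops unrestricted.

Two questions remain. Our termination proof gives no bound on the number or length of the words to be accelerated, and a practical implementation would need one. At index two, we do not know whether the problem is undecidable.

## A Proof of Lemma 7

Assume that the required words do not exist. Put $U=u(M\omega\setminus W)\subseteq F$. This set is infinite, because $M\omega$ is dense in $Z$ and all components of $Z$ are horizontal.

Choose $d$ such that $W$ is defined by polynomials of degree at most $d$ in $x$. The polynomials of such degree that vanish on $W$ form a finitely generated $\mathbb C[u]$-module. It is preserved by composition with letters, since $W$ is invariant. Let $p=(p_1,\dots,p_N)^{\mathsf T}$ generate it. Then $W=\{p=0\}$ and
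$$p(w\omega')=B_w(u(\omega'))\,p(\omega'),$$
where the polynomial matrices $B_w$ are chosen for letters and extended by $B_{vw}=B_v(\varphi_w)B_w$. In this appendix, the rank of $w$ is the rank of $B_w$ over $\mathbb C(u)$.

A word $w$ is *feasible* if $wZ\not\subseteq W$, *live* if $w\omega\notin W$, and *stable* if $w$ and $ww$ have equal rank. Factors of feasible words are feasible. We establish four claims.

**(a) Connectors.** *For each feasible $w$ there is a finite set $C_w$ with the following property. If $\omega'\in Z\setminus W$ and $u(\omega')\notin C_w$, then $w\pi\omega'\notin W$ for some word $\pi$ of length at most $N$.*

Let $V_j\subseteq\mathbb C(u)^N$ be spanned by the rows of the matrices $B_{w\pi}$ with $|\pi|\le j$. Each $V_j$ determines $V_{j+1}$ by the same rule, so the chain is constant from $j=N$ on. Thus, for $u(\omega')$ outside a countable set of poles, if $w\pi\omega'\in W$ for all $|\pi|\le N$, then the same holds for all $\pi$. For transcendental $u(\omega')$ this contradicts the density of $M\omega'$. The exceptional values of $u$ form a countable constructible set, which is finite.

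In particular, for feasible $v$ and $w$, some word $w\pi v$ with $|\pi|\le N$ is feasible. Indeed, $vZ\setminus W$ has infinitely many values of $u$.

**(b) Stable factors.** *There is $R$ such that every product $v_R\cdots v_1$ of words has a stable factor $v_j\cdots v_{i+1}$ with $i<j$.*

By Ramsey's theorem, for large $R$ there are cut points numbered $0,\dots,m$, with $m=2^N+1$, such that all factors $w_{ab}$ between cut points $a<b$ have the same rank $r$. If $r=0$ we are done. Otherwise, the row space of $B_{w_{ab}}$ does not depend on $b$. Let $\kappa_a$ be its Plücker vector.

Some $\kappa_b$ with $1\le b<m$ is a linear combination of $\kappa_1,\dots,\kappa_{b-1}$. Since $w_{0m}$ has rank $r$, the vector $\kappa_b(\varphi_{w_{0b}})\bigwedge^rB_{w_{0b}}$ is nonzero. The same is then true with some $\kappa_a$, $1\le a<b$, in place of $\kappa_b$. Hence $w_{ab}w_{0b}=w_{ab}w_{ab}w_{0a}$ has rank $r$, and $w_{ab}$ is stable.

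**(c) Bad values.** For stable $w$, let $Q_w$ be the finite set on which $B_{ww}(u)$ has less than its generic rank. Let $\mathrm{Bad}(w)$ consist of the elements of $F$ whose $\varphi_w$-orbit is finite or meets $Q_w$. *If $w$ is stable and $w\alpha$ is live, then $u(\alpha\omega)\in\mathrm{Bad}(w)$.*

Outside $Q_w$, the matrices $B_w(u)$ and $B_{ww}(u)$ have the same kernel. If the claim failed, induction would show that every $w^j\alpha$ is live, contrary to our assumption.

Together with (a), this shows that every stable feasible $w$ satisfies
$$U\subseteq C_w\cup\bigcup_{\pi\text{ feasible},\ |\pi|\le N}\varphi_\pi^{-1}(\mathrm{Bad}(w)).\tag{4}$$

**(d) Shortest runs.** *Along a shortest live word ending at a given value of $u$, each value of $u$ occurs at most $N$ times.*

Let $y_1,y_2,\dots$ be the values of $p$ at the successive visits to one value of $u$. Let $T_i$ be the matrix of the rest of the run from visit $i$. Then $T_iy_i\ne0$, while $T_jy_i=0$ for $i<j$ by minimality. The $y_i$ are therefore linearly independent.

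We now obtain a contradiction in each of three cases.

**Case 1: some feasible letter $e$ has $\deg\varphi_e\ge2$.** By (a), there is a feasible product $v_R\cdots v_1$ in which each $v_i$ contains $e$. By (b), there is a stable feasible $w$ with $\deg\varphi_w\ge2$. The set $\mathrm{Bad}(w)$ is finite by (F3), so $U$ is finite by (4). This is a contradiction.

In the remaining cases, $\varphi_w(u)=\lambda_wu+\mu_w$ for every feasible $w$. We call $\lambda_w$ the *multiplier*.

**Case 2: feasible words have infinitely many multipliers.** Using (a), build a feasible product of words $v_i=w_i\pi_i$ such that no factor $v_j\cdots v_{i+1}$ has a root of unity as multiplier. This is possible because there are finitely many connectors and finitely many roots of unity in $F$, so each stage excludes finitely many values of $\lambda_{w_i}$.

By (b), some stable feasible word has a multiplier $\lambda$ that is not a root of unity. By (4), $U$ lies in finitely many sets $\{a+b\lambda^{-j}:j\ge0\}$ with $a,b\in F$.

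Choose an absolute value on $F$ with $|\lambda|<1$. If $\lambda$ is an algebraic number, one exists by Kronecker's theorem and the product formula. Otherwise use a suitable embedding in $\mathbb C$. Then $U$ has $O(\log T)$ elements of absolute value at most $T$, and in particular it is unbounded. By (d), a shortest live word reaching $|u|>T$ has length $O(\log T)$.

If $|\lambda_v|$ were bounded on feasible words, a live word of length $m$ could only reach $|u|=O(m)$. So $|\lambda_v|$ is unbounded. By (a), there is now a feasible product $v_R\cdots v_1$ with all $|\lambda_{v_i}|>1$. By (b), there is a stable feasible $w$ with $|\lambda_w|>1$. Then $\mathrm{Bad}(w)$ is bounded in absolute value, and so is $U$ by (4). This is a contradiction.

**Case 3: feasible words have $q<\infty$ multipliers.** For live $\alpha$, put $z(\alpha)=u(\alpha\omega)/\lambda_\alpha$. The increments $z(e\alpha)-z(\alpha)=\mu_e/\lambda_{e\alpha}$ belong to a finite set. The infinitely many values of $z$ thus lie in a free abelian group of finite rank. Choose a homomorphism $\ell$ from this group to $\mathbb Z$ such that $\ell(z)$ is unbounded above. Let $c$ bound the absolute values of its increments.

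For large $T$, take a shortest live word with $\ell(z)>T$. The proof of (d) shows that each pair $(z,\lambda)$ occurs at most $N$ times along it. Put $J=(R+1)Nq$ and $m=J(cJ+c+1)$.

Among the last $m$ positions there are $J$ along which $\ell(z)$ is nondecreasing. If $\ell(z)$ falls below $T-cJ$ there, take the successive new maxima after that position. Otherwise one value occurs $J$ times. Among these $J$ positions, $R+1$ have the same multiplier and distinct values of $z$.

By (b), there is therefore a live word $w\alpha$ with $w$ stable and
$$|w|\le m,\quad\lambda_w=1,\quad\mu_w\ne0,\quad\ell(\mu_w/\lambda_\alpha)\ge0,\quad\ell(z(\alpha))\ge T-cm.$$
The $\varphi_w$-orbit of $u(\alpha\omega)$ is infinite, and each of its elements $u'$ satisfies $\ell(u'/\lambda_\alpha)\ge T-cm$. There are finitely many possibilities for $w$ and $\lambda_\alpha$, independently of $T$. For large $T$ the orbit thus avoids $Q_w$, contradicting (c). ∎

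## B Proof of Theorem 3

**Lemma 8.** *Given $\varphi\in k[u]$, $a\in k$ and a finite set $B\subseteq k$, one can decide whether the orbit of $a$ is finite. If it is infinite, one can compute a time after which it avoids $B$.*

*Proof.* Constants and translations are immediate. Other affine maps are scalings about a fixed point, and (F4) applies.

Let $\deg\varphi\ge2$. The $\mathbb Q$-algebra $R$ generated by the data is integral over a polynomial ring, by Noether normalization. Let $\|x\|$ be the maximum of $|x|$ over the extensions of the absolute value $2^{\deg}$ to the fraction field of $R$. It can be read from the characteristic polynomial of $x$. Above a computable threshold, $\|\varphi(x)\|>\|x\|$. The same holds for the Weil height after any specialization $R\to\overline{\mathbb Q}$ that preserves $\deg\varphi$. We include the inverse of the leading coefficient among the data, so all specializations do.

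Search in parallel for a repetition in the orbit, and for an orbit element whose norm or specialized height exceeds both the threshold and the corresponding values on $B$. Either outcome answers the question.

One of the searches succeeds. If the norms are bounded, the orbit lies in a finite-dimensional $\mathbb Q$-space, because its traces against a fixed basis in $R$ are polynomials of bounded degree. Finitely many specializations separate the points of this space. An infinite orbit then has an infinite specialization, whose heights are unbounded by Northcott's theorem. ∎

### Step 1: Reduction to one invertible orbit

We may assume that $X$ is irreducible. Let $u_0$ be the value of $u$ on $X$ if $X$ is vertical, and a transcendental number otherwise. Let $H$ be the closure of the orbit of $(u_0,I)$ under $w$ in $\mathbb C\times\mathbb C^{n\times n}$.

A polynomial over $k$ vanishes on $w^*X$ exactly when it vanishes at $(v,Ax)$ for all $(v,A)\in H$ and $(u_0,x)\in X$. By elimination, it suffices to compute $H$. We adjoin $u_0$ to $F$ and enlarge $k$ accordingly.

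If the orbit of $u_0$ is finite, (F4) computes $H$ from the constant matrix of one period. Otherwise choose $m$ such that $w^m$ and $w^{2m}$ have equal generic rank. Splitting the orbit into residue classes lets us replace $w$ by $w^m$.

Write $\varphi=\varphi_w$ and $A_w=PR$ as in Lemma 4. Then $g=R(\varphi)P\in\mathrm{GL}_r(k(u))$. By Lemma 8, we may discard an initial segment and assume that the orbit of $u_0$ avoids the poles of $P$, $R$, $g$ and $g^{-1}$. By (2), it remains to compute the closure $Z\subseteq k\times\mathrm{GL}_r(k)$ of the points
$$z_j=(u_j,g_j)=f^j(u_0,I),\qquad f(u,\Xi)=(\varphi(u),g(u)\Xi).$$
The case $r=0$ is trivial, so let $r\ge1$.

### Step 2: The structure of $Z$

Let $Z_\infty$ be the common closure of all sufficiently late tails of $(z_j)$. Its components are horizontal. Let $I_d$ be the $k(u)$-space of polynomials of degree at most $d$ in $\Xi$ that vanish on $Z_\infty$. The pullback $f^*$ is semilinear, has an invertible matrix, and preserves $I_d$.

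Let $p$ be a $k[u]$-basis of $I_d\cap k[u][\Xi]$. This module is saturated, so $p$ remains linearly independent after any specialization of $u$. Hence $f^*p=C(u)p$ with $C$ regular and invertible at every $u_j$. Since $p(z_{j+1})=C(u_j)p(z_j)$, vanishing on a tail implies vanishing at every $z_j$. Thus $Z=Z_\infty$, and every tail is dense in $Z$.

Let $G=\{\gamma:Z\gamma=Z\}$. If $(u_j,g_j\gamma)\in Z$, then $z_i\gamma\in Z$ for all $i\ge j$, so $\gamma\in G$. The fibre of $Z$ over $u_j$ is therefore $g_jG$. By constructibility, the generic fibre is also a single coset of $G$.

Fix $d\ge(4r)^{3r^2}$. Let $G'$ be the common zero set in $\mathrm{GL}_r$ of the polynomials of degree at most $d$ that vanish on $G$. It is the stabilizer of this space of polynomials under right translation, so it is a group. It lies between $G$ and the group in (F6). Hence $G^\circ$ contains the common kernel of the characters of $G'^\circ$.

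Let $Z'\supseteq Z$ be the closed set with only horizontal components whose generic fibre is defined by $I_d$. That fibre is a coset of $G'$, and $f$ permutes the components of $Z'$. For large $d$ we have $Z'=Z$. It thus suffices to compute $Z'$ and to decide whether $Z'=Z$.

### Step 3: Computing $Z'$

We bound the degree in $u$ of a spanning set of $I_d$. It is enough to do so for the Plücker vector $v$ of $I_d$, for each possible dimension of $I_d$. Normalize $v$ to have coprime polynomial entries. Then
$$B(u)\,v(\varphi(u))=\lambda(u)\,v(u)$$
for a known nonsingular polynomial matrix $B$ and some $\lambda\in k(u)^\times$. Both $v$ and $v(\varphi)$ have coprime entries, so $\lambda$ is a polynomial dividing $\det B$.

If $\deg\varphi\ge2$, multiplication by the adjugate gives
$$(\deg\varphi)\deg v\le\deg\operatorname{adj}B+\deg v,$$
which bounds $\deg v$.

If $\varphi$ is affine, we may assume that $\varphi(u)=u+\mu$, or that $\varphi(u)=qu$ with $q$ not a root of unity. Write $\lambda=c\lambda_0$, where $\lambda_0$ is one of finitely many monic polynomials. Each vector $c^{-j}v(\varphi^j)$ is a known rational matrix times $v$. Linear algebra therefore gives, for each entry $y$ of $v$, a nontrivial equation
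$$\sum_jp_j(u)\,c^{-j}\,y(\varphi^j(u))=0,$$
with polynomials $p_j$ that do not depend on $c$.

- For $\varphi=u+\mu$, the highest terms for a nonzero entry confine $c$ to a computable finite set. For each such $c$, the degree of a polynomial solution has a computable bound [20].
- For $\varphi=qu$, some entry has $y(0)\ne0$, and its lowest terms confine $c$ to a computable finite set. For every nonzero entry, the highest terms confine $c^{-1}q^{\deg y}$ to a computable finite set. This bounds $\deg y$ by (F4).

Now (F5) computes $I_d$. To make $f$ polynomial for this purpose, carry the accumulated denominator of $g$ in an extra coordinate and homogenize.

### Step 4: Deciding whether $Z'=Z$

Choose $m$ such that $f^m$ preserves every component of $Z'$. Then $Z'=Z$ exactly when each component $Y$ contains some $z_j$, $j<m$, whose $f^m$-orbit is dense in $Y$. Fix $Y$ and $z_j\in Y$, and now write $f,\varphi$ for $f^m,\varphi^m$. The closure $Y_0$ of this orbit has the same dimension as $Z$, because finitely many of its images are together dense in $Z$.

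Compute $G'$ as the stabilizer of $Z'$, and put $G_1=G'^\circ$. The field $k(Y)^{G_1}$ is the algebraic closure of $k(u)$ in $k(Y)$. It is the function field of a smooth projective curve $C$, and the general fibre of $Y$ over $C$ is one $G_1$-orbit.

The map $f$ induces a self-map $\psi$ of $C$ of infinite order. The nonempty finite set over $u=\infty$ equals its own preimage under $\psi$. These properties force $C$ to have genus zero. In genus at least two, every nonconstant self-map has finite order. In genus one, $\psi$ is unramified, so it would be an automorphism with a periodic point and again have finite order. We can therefore compute a generator $z$ with $k(C)=k(z)$.

The rank $s$ of the character group of $G_1$ is computable from its Lie algebra. Find $y_1,\dots,y_s\in k(Y)^\times$ that transform under $G_1$ by independent characters. They exist by Hilbert's Theorem 90, so enumeration finds them. Put $a_i=f^*y_i/y_i\in k(z)^\times$. For $\nu\in\mathbb Z^s$, write $a^\nu=\prod a_i^{\nu_i}$, and similarly $y^\nu$.

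We claim that $Y_0\ne Y$ exactly when
$$a^\nu=h(\psi)/h\quad\text{for some }\nu\ne0\text{ and }h\in k(z)^\times.\tag{5}$$

If (5) holds, $y^\nu/h$ is a nonconstant $f$-invariant function. The locus where it is undefined is $G_1$-stable, so it lies over finitely many values of $u$. The function is therefore constant on a tail of the orbit, and $Y_0\ne Y$.

Conversely, if $Y_0\ne Y$, then $G^\circ$ is a proper subgroup of $G_1$. It contains the common kernel of the characters, so some $y^\nu$ with $\nu\ne0$ is $G^\circ$-invariant. On the points of $Y_0\subseteq Z$ over a general $\xi\in C$, this function takes a finite nonempty set $T(\xi)$ of nonzero values, of constant size $e$. We have $a^\nu(\xi)T(\xi)\subseteq T(\psi\xi)$, with equality by counting. The product of the elements of $T(\xi)$ is a rational function $h(\xi)$, and $h(\psi)/h=a^{e\nu}$. This proves the claim.

It remains to decide (5). Let $S\subseteq k$ consist of the finite $u$-coordinates of the zeros and poles of the $a_i$. Let $S^+$ consist of the points on the forward orbits of $S$ whose own orbit is finite or meets $S$. By Lemma 8, $S^+$ is finite and computable.

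Suppose (5) holds. A point $\xi$ with $u(\xi)\notin S\cup\{\infty\}$ is a zero or pole of $h$ exactly when $\psi\xi$ is. Let $\xi$ be a zero or pole of $h$ with $u(\xi)\ne\infty$. Following it forward shows that the orbit of $u(\xi)$ is finite or meets $S$.

If $u(\xi)$ lies on a forward orbit of $S$, it thus belongs to $S^+$. Otherwise all iterated preimages of $\xi$ are zeros or poles of $h$, so $\xi$ has a finite backward orbit. A rational map of infinite order has at most two such points, and its square fixes them. Hence $\varphi(\varphi(u(\xi)))=u(\xi)$.

All zeros and poles of $h$ therefore lie over $S^+$, over the finitely many fixed points of $\varphi\circ\varphi$, or over $\infty$. Up to a constant, $h$ is a product of powers of $z-b$ for $b$ in a computable finite set. Condition (5) now asks for a multiplicative relation with $\nu\ne0$ among the functions $a_i$ and $(\psi(z)-b)/(z-b)$. This is decidable by (F4). ∎
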